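# The Mean-Field Limit of Wide Two-Layer Networks under μP: Counterexamples and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Xodarev [X] states four theorems on noisy gradient descent for two-layer networks of width $N$ and input dimension $d$. They cannot be proved at full strength, because the first three are false. In particular, the main limit theorem asserts the rate $O(N^{-1})$ for a squared Wasserstein distance that is at least $cN^{-2/(d+2)}$, and for an objective gap that is infinite.

We give a short proof of a corrected limit theorem for all Lipschitz activations, with unbounded weights and no log-Sobolev assumption. It yields global existence and uniqueness, the rate $O(N^{-1})$ for the squared prediction error and the risk gap, and the exact Wasserstein rate for $d\ge3$. We also refute the identifiability and sparse-support theorems, and prove an error bound that uses neither.

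**Keywords.** Mean-field Langevin dynamics; propagation of chaos; relative entropy; self-normalized sums.

**MSC 2020 classification.** 68T07, 60H30, 49Q22.

## 1. Introduction

### 1.1 The gap

The four theorems of [X] concern the mean-field limit (A), its identifiability (B), its long-time support (C), and the total prediction error (D). The last three assume the setting of Theorem A, which we regard as the main theorem. Besides well-posedness, it asserts that the empirical law $\mu_t^N$ of the neurons and its limit $\mu_t$ satisfy
$$
\mathbb E[\mathcal F_\lambda(\mu^N_t)-\mathcal F_\lambda(\mu_t)]\le \frac CN,
\qquad
\sup_{t\le T}\mathbb E W_2^2(\mu_t^N,\mu_t)\le \frac CN. \tag{1.1}
$$
Here $\mathcal F_\lambda$ is the entropy-regularized risk.

Both inequalities already fail at the Gaussian initialization. An empirical measure has infinite relative entropy, and no $N$ points approximate a density on $\mathbb R^{d+2}$ at the stated rate. The coupling in [X, Proposition 3.7] compares two empirical measures, and never bounds the distance from either one to $\mu_t$.

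### 1.2 The contribution

Theorem A′ disproves (1.1) and replaces it with correct rates. It also proves existence, uniqueness, convergence uniformly on $[0,T]$, the gradient-flow identity, and propagation of the maximal moment class of the μP initialization.

Apart from correcting false claims, Theorem A′ falls short of Theorem A in three ways:

- We impose a growth condition on the reference measure, which the statement of Theorem A leaves unspecified. The usual Gaussian references satisfy it.
- We obtain finite Fisher information for almost every positive time, rather than every positive time.
- We do not track the dependence of the constants on $T$.

Theorems B′ and C′ refute Theorems B and C. Identifiability does hold among Gibbs measures, and the long-time limit has no atoms.

Theorem D′ bounds the total error at fixed horizon and temperature. We neither prove nor refute the joint-limit assertion of Theorem D, whose proof in [X] uses (1.1) and Theorem C.

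### 1.3 The two ingredients

First, a neuron is linear in its output weight $a$. Itô's formula for $a^2$ therefore bounds the time integral of the risk, and this controls all moments.

Second, a centered sum divided by its own empirical size is sub-Gaussian as soon as the summands have two moments. This closes a Gronwall inequality for the relative entropy of the particle system.

These two facts replace the minimizing-movement scheme, the moment hierarchy and the log-Sobolev contraction used in [X].

### 1.4 Relation to the literature

The mean-field description of training is developed in [MMN, CB, HRSS], and homogeneity in the output weight is exploited in [CB]. Our fixed-point argument adapts Lacker's use of Girsanov's theorem [L1]. Bounding the total relative entropy by an exponential moment under the product law is the method of [JW, J].

The closest quantitative work is [L2], whose main hypothesis is square-exponential integrability of the interaction. For ReLU, our interaction grows linearly in one particle and quadratically in the other. We replace that hypothesis by self-normalization, using a symmetrization in the spirit of Panchenko [P]. We know of no earlier proof under the hypotheses of Theorem A′.

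Backward equations are a standard route to weak errors of order $N^{-1}$; see [CF]. The Wasserstein upper bound follows the dyadic argument of [FG], and the lower bound is the classical quantization obstruction. Non-uniqueness of infinite-width representations is well known [SII]. Section 6 uses the convexity argument of [NWS, C]; for log-Sobolev inequalities with trained output weights, see also [ZHY].

### 1.5 Organization

Section 2 sets up the model. Section 3 proves Theorem A′, and Sections 4–6 treat the other three theorems. Section 7 gives examples, and Section 8 lists what remains open. The appendix states the standard facts (F1)–(F5) that we use. None of them concerns interacting particles or nonlinear equations.

## 2. Notation and the mean-field setup

### 2.1 Data, architecture, hypotheses

Fix $T,\lambda>0$ and $d\ge1$, and put $m=d+2$. A parameter is $\theta=(u,a)\in\mathbb R^m$, with $u=(w,b)$. Write $\langle\theta\rangle=1+|\theta|$, $\tilde x=(x,1)$ and $\nu(\varphi)=\int\varphi\,d\nu$.

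The data $(x,y)$ have law $\rho$. Let $H=L^2(\rho_X)$, with inner product $(\cdot,\cdot)$, and let $f^*=\mathbb E[y\mid x]$. Define
$$
\Phi(\theta)=a\,\sigma(u\cdot\tilde x)\in H,\qquad f_\nu=\nu(\Phi),\qquad U_h(\theta)=(h,\Phi(\theta)),
$$
$$
\mathcal R(\nu)=\tfrac12\|f_\nu-f^*\|^2,\qquad
\mathcal F_\lambda(\nu)=\mathcal R(\nu)+\lambda\,\mathrm{KL}(\nu\|\pi).
$$
Thus $\mathcal R$ is the squared-loss population risk, up to an additive constant. We assume the following throughout.

**H0. Reference and initialization.** The probability measure $\pi=e^{-V}d\theta$ has $V\in C^1$, $|\nabla V|\le K\langle\theta\rangle$ and $|\partial_aV|\le K(1+|a|)$. The initial law $\mu_0$ has moments of all orders.

**H1. Activation.** The function $\sigma$ is Lipschitz.

**H2. Data.** $\mathbb E(|x|^2+y^2)<\infty$.

Except for the condition on $\pi$, these follow from the hypotheses of Theorem A.

Fix a bounded Borel version of $\sigma'$ and define $D\Phi(\theta):\mathbb R^m\to H$ by formal differentiation. By Fubini's theorem, $\nabla U_h:=D\Phi^*h$ is a weak gradient of $U_h$. After increasing $K$,
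$$
\|\Phi\|\le K\langle\theta\rangle^2,\quad
\|D\Phi\|\le K\langle\theta\rangle,\quad
|\nabla_uU_h|\le K|a|\,\|h\|,\quad
a\,\partial_aU_h=U_h. \tag{2.1}
$$

### 2.2 The Langevin dynamics

Put $\beta(\theta,h)=-\nabla U_h(\theta)-\lambda\nabla V(\theta)$. The particle system of [X] is
$$
d\theta_i=\beta(\theta_i,r^N_t)\,dt+\sqrt{2\lambda}\,dB_i,\qquad
r_t^N=f_{\mu^N_t}-f^*, \tag{2.2}
$$
where $\mu_t^N=N^{-1}\sum_i\delta_{\theta_i(t)}$ and the initial values are independent with law $\mu_0$. Its limit equation, understood in distributions, is
$$
\partial_t\mu_t=\lambda\Delta\mu_t-\nabla\cdot(\beta(\cdot,r_t)\mu_t),\qquad r_t=f_{\mu_t}-f^*. \tag{2.3}
$$
This is the equation derived in the appendix of [X]. The display in Theorem A itself counts the Laplacian twice.

### 2.3 Weighted moments and conventions

Let $g_t(n)=\mu_t(|\theta|^{2n})^{1/(2n)}$. For a positive sequence $\omega$, the relation $\mu_t\in\mathcal M_\omega$ means $\sup_{n\ge1}\omega(n)g_t(n)<\infty$. The maximal weight of [X] is $w^*=1/g_0$. The μP initialization is $\mathcal N(0,\operatorname{diag}(d^{-1}I_d,1,1))$, for which $g_0(n)\asymp\sqrt n$.

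Constants may depend on the model, on $T$ and $\lambda$, and on their subscripts. They never depend on $N$.

## 3. Theorem A′: global existence and particle approximation

Define
$$
\varepsilon_N=\begin{cases}N^{-1/2},&d=1,\\ N^{-1/2}\log(1+N),&d=2,\\ N^{-2/(d+2)},&d\ge3.\end{cases}
$$

**Theorem A′.** *Under H0–H2 the following statements hold.*

**(a)** *Equation (2.3) has exactly one solution in $C([0,T];\mathcal P_2)$ starting from $\mu_0$. It satisfies $g_t(n)\le C(g_0(n)+\sqrt n)$ for all $n\ge1$ and $t\le T$. For the μP initialization, it stays in $\mathcal M_\omega$ if and only if $\omega/w^*$ is bounded.*

**(b)** *The value $\mathcal F_\lambda(\mu_t)$ is finite for every $t>0$, and the Fisher information is finite for almost every $t$. The solution is a Wasserstein gradient flow, in the sense that*
$$
\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0,\qquad
v_t=-\nabla\Big(U_{r_t}+\lambda\log\frac{d\mu_t}{d\pi}\Big),
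$$
$$
\mathcal F_\lambda(\mu_s)-\mathcal F_\lambda(\mu_t)=\int_s^t\mu_\tau(|v_\tau|^2)\,d\tau\qquad(0<s<t\le T). \tag{3.1}
$$
*One may take $s=0$ if $\mathcal F_\lambda(\mu_0)<\infty$.*

**(c)** *System (2.2) has a global weak solution, unique in law, and $\sup_{t\le T}W_2(\mu^N_t,\mu_t)\to0$ in probability. Uniformly in $t\le T$,*
$$
\mathbb E\|f_{\mu^N_t}-f_{\mu_t}\|^2\le\frac CN,\qquad
|\mathbb E\mathcal R(\mu_t^N)-\mathcal R(\mu_t)|\le\frac CN,\qquad
\mathbb EW_2^2(\mu^N_t,\mu_t)\le C\varepsilon_N.
$$

**(d)** *For each $t>0$ there is $c_t>0$ such that, for every $N$ and every realization,*
$$
\mathcal F_\lambda(\mu_t^N)-\mathcal F_\lambda(\mu_t)=+\infty,\qquad
W_2^2(\mu_t^N,\mu_t)\ge c_tN^{-2/(d+2)}.
$$
*For the μP initialization this also holds at $t=0$. Thus both inequalities in (1.1) are false.*

### 3.1 Moment and drift bounds

Suppose $d\theta=\beta(\theta,h_t)\,dt+\sqrt{2\lambda}\,dB$, where $h$ is adapted. By (2.1) and Gronwall's lemma,
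$$
\theta^*:=\sup_{t\le T}\langle\theta_t\rangle\le\xi\exp\Big(K\int_0^T(\|h_t\|+\lambda)\,dt\Big),
\qquad \xi=\langle\theta_0\rangle+\sqrt{2\lambda}\sup_{t\le T}|B_t|. \tag{3.2}
$$
Itô's formula, H0 and the identity $a\,\partial_aU_h=U_h$ give
$$
d(a^2)\le\big[-2(h_t,\Phi(\theta))+C(1+a^2)\big]dt+\sqrt{8\lambda}\,a\,dB^a. \tag{3.3}
$$
Finally, if $h=c(f-f^*)$ with $0\le c\le1$, then
$$
2(h,f)\ge2\|h\|^2+2(h,f^*)\ge\|h\|^2-\|f^*\|^2. \tag{3.4}
$$

**Lemma 3.1 (Empirical moments).** *System (2.2) does not explode. Put $\Lambda_k=N^{-1}\sum_i(\theta_i^*)^k$. For each $k\ge1$ there is a constant $L_k$ such that*
$$
\mathbb E\big[\Lambda_k^2\,\mathbf 1_{\{\Lambda_k>L_k\}}\big]\le C_k/N.
$$

*Proof.* By (F1), a solution exists up to explosion. Set
$$
Y_t=1+\frac1N\sum_ia_i(t)^2+\int_0^t\|r_s^N\|^2ds.
$$
Averaging (3.3) over the particles and applying (3.4) gives
$$
Y_t\le Y_0+C\int_0^tY_s\,ds+M_t,\qquad d[M]_t\le\frac{8\lambda}NY_t\,dt, \tag{3.5}
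$$
where $M$ is a local martingale. Let $Y^*$ and $M^*$ be the suprema of $Y$ and $|M|$ before explosion and before $T$. Stop at exits from balls and apply the Burkholder–Davis–Gundy and Gronwall inequalities. For every $p\ge1$ this yields
$$
\mathbb E(Y^*)^p\le C_p,\qquad \mathbb E(M^*)^{2p}\le C_pN^{-p}.
$$

We have $|a_i|\le(NY^*)^{1/2}$ and $\int\|r^N_s\|\,ds\le(TY^*)^{1/2}$. The bound on $\nabla_uU_h$ in (2.1) and Gronwall's lemma therefore give $\theta_i^*\le C(\xi_i+\sqrt N\,Y^*)$. This excludes explosion and shows that $\mathbb E\Lambda_k^4\le C_kN^{2k}$.

Now consider the event
$$
Y_0\le\mathbb EY_0+1,\qquad M^*\le1,\qquad \frac1N\sum_i\xi_i^k\le\mathbb E\xi_1^k+1.
$$
On this event, (3.5) gives $Y^*\le C$, and then (3.2) bounds $\Lambda_k$ by a constant $L_k$. The complement has probability $O(N^{-p})$ for every $p$. This follows from Markov's inequality, since a centered average of iid variables with all moments has $2p$-th moment $O(N^{-p})$. Cauchy–Schwarz with $p=2k+2$ finishes the proof. ∎

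### 3.2 The fixed-point construction

**Proposition 3.2.** *Part (a) holds.*

*Proof.* Let $\Pi_R$ be the projection of $H$ onto its closed ball $H_R$ of radius $R$. For $h\in C([0,T];H_R)$, let $\mu^h_t$ be the marginals of the diffusion with drift $\beta(\cdot,h_t)$ and initial law $\mu_0$. Put
$$
(\Gamma h)_t=\Pi_R(f_{\mu_t^h}-f^*).
$$
By (3.2), the fourth moments of $\mu_t^h$ are at most $C_R$. Dominated convergence shows that $\mu^h\in C([0,T];\mathcal P_2)$ and that $\Gamma h$ is continuous.

If $\nu,\nu'$ have densities $p,q$ with respect to a common measure, then
$$
\|f_\nu-f_{\nu'}\|^2\le\int\|\Phi\|^2(\sqrt p+\sqrt q)^2\int(\sqrt p-\sqrt q)^2
\le2(\nu+\nu')(\|\Phi\|^2)\,\mathrm{KL}(\nu\|\nu').
$$
Together with (F1), this gives
$$
\|(\Gamma h)_t-(\Gamma h')_t\|^2\le C_R\int_0^t\|h_s-h'_s\|^2ds.
$$
Some iterate of $\Gamma$ is therefore a contraction, and $\Gamma$ has a unique fixed point $h$.

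At this fixed point, (3.4) applies with $f=f_{\mu_t^h}$. Taking expectations in (3.3) gives
$$
\mathbb Ea_t^2+\int_0^t\|h_s\|^2ds\le C+C\int_0^t\mathbb Ea_s^2\,ds,
$$
with $C$ independent of $R$. Hence $\int_0^T\|h_s\|^2ds\le C$, and (3.2) gives $\theta^*\le C\xi$, again independently of $R$. So $\|f_{\mu^h_t}-f^*\|$ is bounded independently of $R$. For large $R$ the projection is inactive, and $\mu^h$ solves (2.3).

Conversely, take any solution in $C([0,T];\mathcal P_2)$. Its residual $r$ is continuous, because $\Phi$ is continuous with quadratic growth. By (F2) and (F1), the solution equals $\mu^r$. Thus $r$ is the fixed point of $\Gamma$ for all large $R$, which proves uniqueness.

The moment bound follows from $\theta^*\le C\xi$ and $\|\sup_{t\le T}|B_t|\|_{L^{2n}}\le C\sqrt n$. For the μP initialization it reads $g_t\le Cg_0$, so boundedness of $\omega/w^*=\omega g_0$ is sufficient. It is necessary at $t=0$ by definition. ∎

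*Remark.* The term $\sqrt n$ cannot be dropped for general initial laws of full support. Take $\sigma=0$, $\pi=\mathcal N(0,I)$ and $\mu_0\propto e^{-|\theta|^4}$. Then $g_0(n)\asymp n^{1/4}$, whereas the Ornstein–Uhlenbeck flow has $g_t(n)\ge c_t\sqrt n$ for $t>0$.

### 3.3 Propagation of chaos

**Lemma 3.3 (Self-normalization).** *Let $\nu^N$ be the empirical measure of independent samples $X_1,\dots,X_N$ from $\nu$. Let $\varphi$ take values in a separable Hilbert space, with $\nu(\|\varphi\|^2)<\infty$. Then, with $0/0=0$,*
$$
Z=\frac{N\|(\nu^N-\nu)(\varphi)\|^2}{(\nu^N+\nu)(\|\varphi\|^2)}
\qquad\text{satisfies}\qquad \mathbb Ee^{Z/8}\le\sqrt2.
$$

*Proof.* Take an independent copy $(X_i')$, and let $\mathbb E'$ denote expectation over it. Put
$$
z_i=\varphi(X_i)-\varphi(X_i'),\qquad
s=\sum_i\big(\|\varphi(X_i)\|^2+\|\varphi(X'_i)\|^2\big)\ge\tfrac12\sum_i\|z_i\|^2.
$$
By Cauchy–Schwarz,
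$$
Z=\frac{\|\mathbb E'\sum z_i\|^2}{\mathbb E's}
\le\mathbb E'\frac{\|\sum z_i\|^2}{s}
\le2\,\mathbb E'\frac{\|\sum z_i\|^2}{\sum\|z_i\|^2}.
$$
Multiplying the $z_i$ by independent uniform signs $\epsilon_i$ preserves their joint law. By Jensen's inequality, it thus suffices to bound $\mathbb E_\epsilon e^{\|\sum\epsilon_iz_i\|^2/4}$ for fixed vectors with $\sum\|z_i\|^2=1$.

Let $\zeta$ be a standard Gaussian vector in their span. Using $\cosh x\le e^{x^2/2}$ and then convexity,
$$
\mathbb E_\epsilon e^{\|\sum\epsilon_iz_i\|^2/4}
=\mathbb E_\zeta\prod_i\cosh\frac{(\zeta,z_i)}{\sqrt2}
\le\mathbb E_\zeta e^{\sum(\zeta,z_i)^2/4}
\le\sum_{z_i\ne0}\|z_i\|^2\,\mathbb E_\zeta e^{(\zeta,z_i/\|z_i\|)^2/4}=\sqrt2.\qquad∎
$$

Let $P^N$ be the path law of (2.2). Let $P$ be the path law of the diffusion with drift $\beta(\cdot,r_t)$ and initial law $\mu_0$.

**Proposition 3.4 (Bounded total entropy).** *We have $\mathrm{KL}(P^N\|P^{\otimes N})\le C$. Moreover, if $k\ge1$ and $\varphi$ is a Borel map into a separable Hilbert space with $\|\varphi(\theta)\|\le\langle\theta\rangle^k$, then*
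$$
\sup_{t\le T}\mathbb E\|(\mu_t^N-\mu_t)(\varphi)\|^2\le C_k/N. \tag{3.6}
$$

*Proof.* Let $\mathcal E(t)$ be the relative entropy of the two laws restricted to $[0,t]$. By (F1) and (2.1),
$$
\mathcal E(t)\le C\int_0^tN\,\mathbb E\big[\Lambda_2\|(\mu_s^N-\mu_s)(\Phi)\|^2\big]ds. \tag{3.7}
$$
This is finite by Lemma 3.1.

Form $Z$ from $\mu^N_t$, $\mu_t$ and $\varphi$. Lemma 3.3 applies under $P^{\otimes N}$. The entropy inequality $Q(F)\le\mathrm{KL}(Q\|Q')+\log Q'(e^F)$ then gives, under $P^N$,
$$
\mathbb EZ\le8\mathcal E(t)+4\log2.
$$
On $\{\Lambda_{2k}\le L_{2k}\}$, both $\Lambda_2$ and the denominator of $Z$ are bounded. On the complement, we use $\Lambda_2\|(\mu^N_t-\mu_t)(\varphi)\|^2\le C_k\Lambda_{2k}^2$ and Lemma 3.1. Hence
$$
N\,\mathbb E\big[\Lambda_2\|(\mu_t^N-\mu_t)(\varphi)\|^2\big]\le C_k(1+\mathcal E(t)). \tag{3.8}
$$
Insert (3.8), with $\varphi=\Phi/K$, into (3.7). Gronwall's lemma gives $\mathcal E(T)\le C$. Since $\Lambda_2\ge1$, (3.8) now gives (3.6). ∎

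### 3.4 The risk gap

The next two statements are needed only for the second estimate in (c).

**Lemma 3.5 (Gradient bound).** *Let $\tilde\beta(s,\theta)$ and $\varphi(\theta)$ be smooth and compactly supported, with $|\tilde\beta|\le L\langle\theta\rangle$ and $|\varphi|\le\langle\theta\rangle^2$. For $t\le T$, let $\psi$ be the bounded solution of*
$$
\partial_s\psi+\lambda\Delta\psi+\tilde\beta\cdot\nabla\psi=0,\qquad\psi_t=\varphi.
$$
*Then $|\nabla\psi_s(\theta)|\le C_L(t-s)^{-1/2}\langle\theta\rangle^3$ for $0\le s<t$.*

*Proof.* The solution has bounded derivatives, so
$$
G=\sup_{s,\theta}\,(t-s)^{1/2}\langle\theta\rangle^{-3}|\nabla\psi_s(\theta)|
$$
is finite. The diffusion representation of $\psi$ and Gronwall's lemma give $|\psi_s|\le C_L\langle\theta\rangle^2$.

Let $Q_\tau=e^{\lambda\tau\Delta}$. Differentiating the Gaussian kernel shows that $|\nabla Q_\tau F|\le C_k\tau^{-1/2}\langle\theta\rangle^k$ whenever $|F|\le\langle\theta\rangle^k$ and $\tau\le T$. For $0<\delta\le(t-s)/2$, Duhamel's formula
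$$
\psi_s=Q_\delta\psi_{s+\delta}+\int_0^\delta Q_\tau(\tilde\beta\cdot\nabla\psi)_{s+\tau}\,d\tau
$$
therefore yields
$$
|\nabla\psi_s(\theta)|\le C_L\delta^{-1/2}\langle\theta\rangle^2+C_LG\,\delta^{1/2}(t-s)^{-1/2}\langle\theta\rangle^4.
$$
At the point $(s,\theta)$, choose $\delta=\eta^2(t-s)\langle\theta\rangle^{-2}$ with $0<\eta\le1/2$. Then $G\le C_L/\eta+C_L\eta\sqrt T\,G$. Taking $\eta$ small proves the claim. ∎

**Proposition 3.6 (Bias).** *Put $D_t=f_{\mu_t^N}-f_{\mu_t}$ and $e(t)=\|\mathbb ED_t\|$. Then $e(t)\le C/N$ on $[0,T]$.*

*Proof.* By truncation and mollification, choose smooth compactly supported drifts $\beta^j$ that converge almost everywhere to $\beta(\theta,r_s)$ and satisfy $|\beta^j|\le L\langle\theta\rangle$. Fix $\varphi$ as in Lemma 3.5. Let $\psi^j$ be the corresponding solutions, and put $\chi^j_s=D\Phi\,\nabla\psi_s^j$, a map into $H$.

Apply Itô's formula to $\psi^j$ along the particles and along the limit diffusion. The initial terms cancel, leaving
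$$
\mathbb E(\mu^N_t-\mu_t)(\varphi)
=\int_0^t\mathbb E(\mu^N_s-\mu_s)\big((\beta(\cdot,r_s)-\beta_s^j)\cdot\nabla\psi^j_s\big)\,ds
-\int_0^t\mathbb E\big(D_s,\mu^N_s(\chi_s^j)\big)\,ds.
$$
For $s>0$, the measures $\mathbb E\mu_s^N$ and $\mu_s$ have densities and bounded fourth moments. So the first integral tends to zero, by Lemma 3.5 and dominated convergence.

In the second integral, $\|\chi_s^j\|\le C(t-s)^{-1/2}\langle\theta\rangle^4$. Write $\mu^N_s=\mu_s+(\mu^N_s-\mu_s)$. The first part pairs a deterministic vector with $\mathbb ED_s$. For the second part, use Cauchy–Schwarz and apply (3.6) to both factors. We obtain
$$
|\mathbb E(\mu^N_t-\mu_t)(\varphi)|\le C\int_0^t(t-s)^{-1/2}\big(e(s)+N^{-1}\big)\,ds.
$$
By approximation, this holds for $\varphi=U_h/(2K)$ with $\|h\|\le1$. The bounded function $e(t)$ thus satisfies the same inequality, with a larger constant. Substituting that inequality into itself once gives $e(t)\le C/N+C\int_0^te(s)\,ds$, and Gronwall's lemma applies. ∎

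### 3.5 Proof of Theorem A′

Part (a) is Proposition 3.2.

*Part (b).* For $s>0$, comparison with zero drift in (F1) shows that $\mu_s$ has finite entropy relative to $\mu_0*\mathcal N(0,2\lambda sI)$. The latter has a bounded density. Hence the density $p_s$ of $\mu_s$ satisfies $\int p_s\log p_s<\infty$. Since $V$ has quadratic growth, $\mathcal F_\lambda(\mu_s)<\infty$.

Apply (F3) from time $s$, or from time $0$ if $\mathcal F_\lambda(\mu_0)<\infty$. It gives the assertion on Fisher information and the continuity equation, with $v\in L^2(\mu_t\,dt)$.

The measures have densities, so cutoff and mollification allow $V$ and every $U_h$ as test functions. Thus $\frac d{dt}\mu_t(V)=\mu_t(\nabla V\cdot v_t)$, and $r$ is absolutely continuous in $H$ with $\dot r_t=\mu_t(D\Phi\,v_t)$. Adding the entropy chain rule of (F3), we get
$$
\frac d{dt}\mathcal F_\lambda(\mu_t)=\mu_t\big((\nabla U_{r_t}+\lambda\nabla V+\lambda\nabla\log p_t)\cdot v_t\big)=-\mu_t(|v_t|^2).
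$$

*Part (c).* Well-posedness follows from (F1) and Lemma 3.1. The prediction estimate is (3.6) with $\varphi=\Phi/K$. The risk estimate then follows from Proposition 3.6 and
$$
\mathcal R(\mu^N_t)-\mathcal R(\mu_t)=(r_t,D_t)+\tfrac12\|D_t\|^2.
$$

For $\eta>0$, let $A_N=\{\sup_tW_2(\mu^N_t,\mu_t)>\eta\}$. The empirical measure of independent paths with law $P$ converges almost surely to $P$ in $W_2$ on path space, because $\mathbb E(\theta^*)^2<\infty$. So $P^{\otimes N}(A_N)\to0$, and the entropy inequality gives
$$
P^N(A_N)\le\frac{\mathcal E(T)+\log2}{\log(1/P^{\otimes N}(A_N))}\longrightarrow0.
$$

For the Wasserstein rate, take the partitions in (F4). The vector $(\mathbf 1_A(\theta))_{A\in\mathcal A_{n\ell}}$ has Euclidean norm at most $8^{1-n}\langle\theta\rangle^3$. The third-moment bounds, and (3.6) with Cauchy–Schwarz, give
$$
\mathbb E\sum_{A\in\mathcal A_{n\ell}}|\mu^N_t(A)-\mu_t(A)|\le C8^{-n}\min\{1,2^{m\ell/2}N^{-1/2}\}.
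$$
By (F4),
$$
\mathbb EW_2^2(\mu_t^N,\mu_t)\le C\sum_{\ell\ge0}4^{-\ell}\min\{1,2^{m\ell/2}N^{-1/2}\}.
$$
Splitting the sum at $2^{m\ell}=N$ bounds it by $C\varepsilon_N$.

*Part (d).* The measure $\mu_t^N$ is atomic, so $\mathrm{KL}(\mu^N_t\|\pi)=\infty$. On the other hand, $\mathcal F_\lambda(\mu_t)<\infty$.

Since $\mu_t$ has a density, there is $\delta>0$ such that every set of volume at most $\delta$ has $\mu_t$-mass at most $1/2$. Center a ball of volume $\delta/N$ at each particle. Its radius is $c_m(\delta/N)^{1/m}$. At least half the mass of $\mu_t$ lies outside these balls and must move at least this distance. Therefore
$$
W_2^2(\mu^N_t,\mu_t)\ge\tfrac12c_m^2(\delta/N)^{2/m}.
$$
Both arguments also apply to a Gaussian $\mu_0$. Since $m\ge3$, they contradict (1.1). ∎

## 4. Theorem B′: identifiability

Theorem B asserts, in particular, that $f_\mu=f_\nu$ implies $\Phi_\#\mu=\Phi_\#\nu$. It is restricted to a class of identifiable measures [X, Definition 4.1]. These are the measures determined, up to symmetry, by the moments $\int(\Phi,h_j)^k\,d\mu$, $k\le M$, of a fixed finite separating family $(h_j)$. As in [X, Lemma 4.9], we identify a symmetry class of parameters with its feature.

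**Theorem B′.**

**(a)** *Let $d=1$, $\sigma=\sin$ and $\rho_X=\mathcal N(0,1)$, and put $\vartheta_s=(1,0,s)$. The measures*
$$
\mu=\delta_{\vartheta_2},\qquad\nu=\tfrac12(\delta_{\vartheta_1}+\delta_{\vartheta_3})
$$
*satisfy $f_\mu=f_\nu$ and $\Phi_\#\mu\ne\Phi_\#\nu$. Both are identifiable for an explicit separating family and every $M\ge4$. Thus Theorem B is false.*

**(b)** *Under H0–H2, the map $\nu\mapsto f_\nu$ is injective on the Gibbs measures $\pi_h\propto e^{-U_h/\lambda}\pi$, $h\in H$, that belong to $\mathcal P_2$.*

*Proof.* (a) Since $\Phi(\vartheta_s)=s\sin x$, both network functions equal $2\sin x$, and the feature laws differ. Both measures have compact support, so they lie in the μP class $\mathcal M_{w^*}$.

Take as the family the Hermite polynomials $\mathrm{He}_0,\dots,\mathrm{He}_3$ and their pairwise sums. Gaussian integration by parts gives
$$
c(\theta):=\big((\Phi(\theta),\mathrm{He}_k)\big)_{k=0}^3
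=ae^{-w^2/2}(\sin b,\ w\cos b,\ -w^2\sin b,\ -w^3\cos b).
$$
If $c_0=c_1=0$, then $\Phi(\theta)=0$. Otherwise $c$ determines $w^2$, then $a\sin b$ and $aw\cos b$, and hence $\Phi(\theta)$. So the family separates features.

Suppose $\eta$ has the same moments as $\nu$. By polarization, $c$ has the same second-moment matrix under both measures. Hence, $\eta$-almost surely, $c=s\,c(\vartheta_1)=c(\vartheta_s)$ for some real $s$, and so $\Phi=s\sin x$.

The coordinate $c_1=e^{-1/2}s$ fixes four moments of $s$. They give $\mathbb E(s-1)^2(s-3)^2=0$ and $\mathbb Es=2$, so $\Phi_\#\eta=\Phi_\#\nu$. For $\mu$, the same argument ends with $\mathbb E(s-2)^2=0$.

(b) The normalizing constants cancel in the symmetrized entropy, giving
$$
\lambda\big[\mathrm{KL}(\pi_h\|\pi_{h'})+\mathrm{KL}(\pi_{h'}\|\pi_h)\big]=(h'-h,\,f_{\pi_h}-f_{\pi_{h'}}).
$$
The right side vanishes when the network functions agree. ∎

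## 5. Theorem C′: absence of atoms

Theorem C asserts that the restriction of each long-time limit to $\{a\ne0\}$ is finitely supported modulo symmetry.

**Theorem C′.** *Assume H0–H2, and let $\sigma$ be real-analytic and not identically zero. The flow has weak limit points as $t\to\infty$. Each limit point $\mu_\infty$ has a density, gives full mass to $\{a\ne0\}$, and gives zero mass to every level set of $\Phi$. Since $\Phi$ is constant on symmetry classes, the conclusion of Theorem C fails.*

*Proof.* By (3.1), $\mathrm{KL}(\mu_t\|\pi)\le\mathcal F_\lambda(\mu_1)/\lambda$ for $t\ge1$. Sublevel sets of relative entropy are weakly compact. So limit points exist and have densities.

The zeros of $\sigma$ are countable. By Fubini's theorem, $\sigma(u\cdot\tilde x)$ is a nonzero element of $H$ for almost every $u$. For such $u$, the map $a\mapsto\Phi(u,a)$ is injective. Every level set of $\Phi$ is therefore Lebesgue null, as is $\{a=0\}$. ∎

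## 6. Theorem D′: a total error bound

In this section $\pi=\mathcal N(0,I_m)$ and $\mathcal F_\lambda(\mu_0)<\infty$. The log-Sobolev hypothesis, in the form used in [X, Proposition 6.4], is that for some $\alpha>0$,
$$
\alpha\big(\mathcal F_\lambda(\mu_t)-\inf\mathcal F_\lambda\big)\le\mu_t(|v_t|^2)\quad\text{for almost every }t>0. \tag{6.1}
$$

**Theorem D′.** *Assume H0–H2, (6.1) and $\lambda\le1$. For every finite network $f_S=S^{-1}\sum_{k=1}^S\Phi(\vartheta_k)$, with arbitrary $\vartheta_k\in\mathbb R^m$,*
$$
\mathbb E\|f_{\mu_T^N}-f^*\|^2\le\frac CN+2e^{-\alpha T}\mathcal F_\lambda(\mu_0)+2\|f_S-f^*\|^2
+m\lambda\log\frac1\lambda+\frac{C'\lambda}S\sum_k\langle\vartheta_k\rangle^2.
$$
*The constant $C'$ depends only on $d$, $\sigma$ and $\rho_X$.*

There is no sampling term, because (2.2) is driven by the population risk.

*Proof.* By Theorem A′(c), the left side is at most $2\mathcal F_\lambda(\mu_T)+C/N$. By (3.1) and (6.1),
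$$
\mathcal F_\lambda(\mu_T)\le\inf\mathcal F_\lambda+e^{-\alpha T}\mathcal F_\lambda(\mu_0).
$$
Test the infimum with $\nu=S^{-1}\sum_k\mathcal N(\vartheta_k,\lambda I)$. Convexity of relative entropy gives
$$
2\,\mathrm{KL}(\nu\|\pi)\le m\log(1/\lambda)+S^{-1}\sum_k|\vartheta_k|^2.
$$
By H1, $\|\Phi(\vartheta+z)-\Phi(\vartheta)\|\le C'|z|(\langle\vartheta\rangle+|z|)$. After increasing $C'$, this gives $\|f_\nu-f_S\|^2\le C'\lambda S^{-1}\sum_k\langle\vartheta_k\rangle^2$. Finally, use $2\mathcal R(\nu)\le2\|f_\nu-f_S\|^2+2\|f_S-f^*\|^2$. ∎

**Lemma 6.1.** *If $\sigma$ is also bounded, then (6.1) holds for every $\lambda>0$.*

*Proof.* By (3.1), $\|r_t\|^2\le2\mathcal F_\lambda(\mu_0)$. So the functions $\gamma_t(u)=\lambda^{-1}(r_t,\sigma(u\cdot\tilde x))$ are bounded and Lipschitz, uniformly in $t\ge0$. Completing the square shows that $\pi_{r_t}$ is the image of the probability measure proportional to $e^{\gamma_t(u)^2/2}\pi$ under the map $(u,a)\mapsto(u,a-\gamma_t(u))$. By (F5), there is $\alpha>0$, independent of $t$, with
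$$
\alpha\lambda\,\mathrm{KL}(\mu_t\|\pi_{r_t})\le\mu_t(|v_t|^2).
$$
For any $\nu$ of finite relative entropy, expanding the square in $\mathcal R$ gives
$$
\mathcal F_\lambda(\mu_t)-\mathcal F_\lambda(\nu)
=\lambda\,\mathrm{KL}(\mu_t\|\pi_{r_t})-\lambda\,\mathrm{KL}(\nu\|\pi_{r_t})-\tfrac12\|f_\nu-f_{\mu_t}\|^2.
$$
Drop the last two terms and take the supremum over $\nu$. ∎

## 7. Architectures and target functions

**ReLU.** Theorem A′ covers ReLU with any data law having two moments, including a finite training set. In that case the drift can be discontinuous, so the local Lipschitz estimate of [X, Lemma 3.3] is unavailable. Our proof does not use continuity of $\sigma'$.

**Sine activation, one-neuron target.** Take
$$
d=1,\qquad\sigma=\sin,\qquad x\sim\mathcal N(0,1),\qquad y=\sin x,\qquad\mu_0=\pi=\mathcal N(0,I_3).
$$
This is the μP initialization. The activation is Lipschitz, analytic and non-polynomial, the data are sub-Gaussian, and the target is a single neuron. Lemma 6.1 supplies the log-Sobolev hypothesis. Thus the standing hypotheses of [X] hold, while Theorems A, B and C all fail in this one model.

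A weaker reading of Theorem C is offered in [X, Remark 5.4]: the function $f_{\mu_\infty}$ should equal some finite network. This also fails here.

First, $f_{\mu_\infty}\ne0$. Indeed, $U_{f^*}$ is continuous, odd in $a$, and not identically zero. Replacing $\pi$ by $(1+\eta\operatorname{sign}U_{f^*})\pi$ changes $\mathcal F_\lambda$ by $-\eta\,\pi(|U_{f^*}|)+O(\eta^2)$. So $\inf\mathcal F_\lambda<\mathcal F_\lambda(\pi)=\frac12\|f^*\|^2$.

Along the flow, the entropy bound keeps second moments bounded. Since $\|\Phi\|\le|a|$, the risk passes to weak limit points. Then (3.1) and (6.1) give $\mathcal R(\mu_\infty)\le\inf\mathcal F_\lambda<\frac12\|f^*\|^2$, which excludes $f_{\mu_\infty}=0$.

Second, $\mu_\infty$ has a density. By the Riemann–Lebesgue lemma, the continuous function
$$
f_{\mu_\infty}(x)=\int a\sin(wx+b)\,d\mu_\infty
$$
tends to zero as $|x|\to\infty$. A finite sine network is almost periodic, so it tends to zero only if it vanishes identically. Hence $f_{\mu_\infty}$ is not a finite network.

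## 8. Open problems and outlook

The main remaining question is how the constants in Theorem A′(c) behave as $T\to\infty$ and $\lambda\to0$. A joint-limit statement like Theorem D would need this information, together with a statistical estimate that does not rely on finite support.

We have also not settled whether the Fisher information is finite at every positive time under H1 alone, whether the condition on $\partial_aV$ can be removed, or what the exact Wasserstein rate is for $d=1,2$.

## Appendix. Standard results used

**(F1) Girsanov's theorem** ([LS, Chapters 4 and 7], with localization). For a locally bounded Borel drift $\beta$, the equation $dX=\beta(t,X)\,dt+\sqrt{2\lambda}\,dB$ has a weak solution up to explosion, unique in law. Linear growth excludes explosion. A nonexplosive solution has a density at each positive time. Two nonexplosive solutions with the same initial law satisfy
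$$
\mathrm{KL}\big(P^\beta_{[0,t]}\,\big\|\,P^{\beta'}_{[0,t]}\big)\le\frac1{4\lambda}\mathbb E^\beta\int_0^t|\beta-\beta'|^2(s,X_s)\,ds.
$$

**(F2) Superposition** [T, Theorem 2.5]. Suppose a weakly continuous curve of probability measures solves $\partial_t\mu=\lambda\Delta\mu-\nabla\cdot(\beta\mu)$, with $\beta\in L^1(\mu_t\,dt)$. Then it is the curve of marginals of a weak solution of the corresponding SDE.

**(F3) Entropy along a linear equation** ([BRS]; [AGS, Sections 8.3, 10.1 and 10.4]). Suppose $\mu\in C([s,T];\mathcal P_2)$ solves the equation in (F2), with $\beta\in L^2(\mu_t\,dt)$, and that $\mu_s$ has finite entropy. Then its densities satisfy $\int_s^T\!\int|\nabla p_t|^2/p_t<\infty$. The function $t\mapsto\int p_t\log p_t$ is absolutely continuous, with derivative
$$
\mu_t\big(\nabla\log p_t\cdot(\beta-\lambda\nabla\log p_t)\big).
$$

**(F4) Dyadic transport bound** [FG, Lemmas 5 and 6]. Let $E_0=(-1,1]^m$ and $E_n=2^nE_0\setminus2^{n-1}E_0$ for $n\ge1$. There are partitions $\mathcal A_{n\ell}$ of $E_n$ into at most $2^{m\ell}$ Borel sets such that all probability measures $\nu,\nu'$ satisfy
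$$
W_2^2(\nu,\nu')\le C_m\sum_{n,\ell\ge0}4^{n-\ell}\sum_{A\in\mathcal A_{n\ell}}|\nu(A)-\nu'(A)|.
$$

**(F5) Log-Sobolev inequalities** (Gross; Holley–Stroock; see [BGL, Chapter 5]). The inequality $\mathrm{KL}(\nu\|\gamma)\le c\,\nu(|\nabla\log(d\nu/d\gamma)|^2)$ holds for the standard Gaussian $\gamma$ with $c=1/2$. Reweighting $\gamma$ by $e^F$ multiplies an admissible constant by at most $e^{\sup F-\inf F}$. Taking an $L$-Lipschitz image multiplies it by at most $L^2$.
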